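# Exponential absorption rates for local stochastic optimization with integer variables, and their optimal order in dimension three and higher

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider finding a local minimum of a function on a subset of $\mathbb Z^d$ using a Monte Carlo oracle. We assume that the function is bounded below, that estimated differences between neighbors have sub-exponential errors of scale $\sigma$, and that every point other than a local minimum has a neighbor that is better by at least $\epsilon\le\sigma$. We propose an algorithm that needs neither $\epsilon$ nor $\sigma$, and we prove three results. First, after an explicit initial period, the probability of not yet being absorbed into the set of local minima after $t$ oracle calls decays exponentially in $t$. The exponent is a constant multiple of $w\epsilon^2/(d\sigma^2)$, where $w$ is the share of effort that the user assigns to a band of values containing $\epsilon$. It does not depend on the starting point or on the length of the descent path. Second, the expected number of calls until absorption is at most linear in $d$. Third, for $d\ge3$, these exponents are worst-case optimal up to an absolute constant, simultaneously over all bands. In particular, for $d\ge 3$, an exponent of order $\epsilon^2/\log^a(1/\epsilon)$ is attainable for all small $\epsilon$ at once if and only if $a>1$.

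**Keywords** Local stochastic optimization · Simulation optimization · Integer variables · Error exponents

## 1 Introduction

We study the simulation optimization (SO) problem

$$\text{minimize } f(x):=\mathbb E[F(x,\xi)]\quad\text{subject to } x\in\mathcal X\subseteq\mathbb Z^d. \tag{Q}$$

The feasible set $\mathcal X$ may be infinite, and membership in it is decided by a deterministic oracle whose use we do not count. One *oracle call* returns $F(x,\xi_i)$ for a chosen $x\in\mathcal X$ and index $i$, where $\xi_1,\xi_2,\ldots$ are i.i.d. copies of $\xi$. Thus common random numbers are allowed.

Two feasible points are *neighbors* if their Euclidean distance is one. We seek a member of the set $\mathcal L$ of *local minima*, the points that have no strictly better neighbor. An algorithm starts from $x_0\in\mathcal X$ and holds an incumbent $\hat X_t\in\mathcal X$ after $t$ calls. Its *absorption time* is

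$$\tau:=\inf\{t:\hat X_s\in\mathcal L\text{ for all }s\ge t\}.$$

Ragavan, Hunter, Pasupathy and Taaffe [13] introduced the algorithm ADALINE for this problem, assuming a mildly coercive objective and a sub-exponential error field. With sample sizes at least of order $k^{1+\gamma}$ in iteration $k$, their Theorem 3 bounds the probability of non-absorption after iteration $k$ by $C\exp(-c(k-1)^{1+\gamma})$. Their Theorem 4 bounds the expected work by a multiple of $d$.

Completing $k$ such iterations takes at least order $k^{2+\gamma}$ calls. In terms of the number $t$ of calls, the tail bound is therefore at best $\exp(-c't^{(1+\gamma)/(2+\gamma)})$. We ask whether $P\{\tau>t\}$ can decay exponentially in $t$ under the same assumptions, and with what exponent.

### 1.1 Our approach and key results

We propose an algorithm called CREDO (credit descent optimization). It accumulates credit at a point that passes local optimality tests, and it must spend that credit before moving. It runs this descent with several test thresholds and then compares the results.

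Suppose that $f$ is bounded below and that neighbor differences have sub-exponential errors of scale $\sigma$. Suppose also that each point outside $\mathcal L$ has a neighbor that is better by at least $\epsilon\le\min\{1,\sigma\}$. These conditions, for some $\epsilon$ and $\sigma$, follow from those of [13]. Divide $(0,1]$ into the bands $[(2d)^{-j/2},(2d)^{-(j-1)/2}]$, $j\ge1$, and give band $j$ a share $w_j$ of the effort, where the $w_j$ are nonincreasing and $\sum_jw_j\le1$.

(a) If $\epsilon$ lies in band $j$, then for all $t$ beyond an explicit threshold,
$$P\{\tau>t\}\le32j\exp\Big(-c\,\frac{w_j\epsilon^2}{d\sigma^2}\,t\Big),$$
where $c$ is an absolute constant. The expected absorption time is at most linear in $d$, and the iterates settle at a single local minimum (Theorem 2).

(b) For $d\ge3$, no algorithm does better in the worst case, apart from the constant. If an algorithm guarantees the exponent $w_j\epsilon^2/(d\sigma^2)$ on band $j$ for every $j$, then $\sum_jw_j$ is at most an absolute constant (Theorem 3).

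For $d\geq 3$, then, the optimal exponent for a known $\epsilon$ has order $\epsilon^2/(d\sigma^2)$. Not knowing $\epsilon$ costs slightly more than a factor $\log(1/\epsilon)/\log d$ as $\epsilon\to0$. This cost depends on the geometry. It disappears when $d=1$ under the noise assumption of [13] (Appendix A), and we do not determine it when $d=2$.

The results are theoretical. They concern a new algorithm, not ADALINE itself, and the constants are far from optimized.

### 1.2 Existing methods

COMPASS [9] converges to the set of local minima with probability one. R-SPLINE [14] has an exponentially decaying error bound with an instance-dependent constant. On a finite feasible set, sample average approximation has an exponential error rate [10], but evaluating every point divides the exponent per call by $|\mathcal X|$. Finite-sample guarantees are also available under discrete convexity [15].

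The closest explicit exponent that we know of is due to Nguyen et al. [12, Corollary 1]. For functions with a convexity property on a graph, they split a fixed budget over $S$ descent steps, where $S$ must be at least the length of the descent path. On the lattice, with gaps $\epsilon$ at every step, their exponent has order $\epsilon^2/(Sd\log d)$. Theorem 2 needs neither convexity nor a bound on the path length, and it replaces the factor $S\log d$ by $1/w_j$.

Related losses occur in bandit problems with a fixed budget. Adapting to an unknown instance can cost a logarithm of the number of arms [4], and a recent general conversion from fixed confidence to fixed budget loses logarithmic factors [3]. With infinitely many arms, the optimal error probability is $\exp(-\Theta(t/\log^2t))$ [7, 8]. These results do not give Theorem 3, whose hard instances are fixed functions on a lattice.

Several of our tools have earlier sources. The screening procedure is a knockout form of median elimination [5], and the credit counter follows the error-correcting walks of Feige et al. [6]. Lower bounds through an artificial oracle whose means change during the run appear in [7, 11], and hiding a minimum at the end of a random path goes back to [1, 2]. What is new is the exponent for Problem Q and the lattice construction that proves it optimal.

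## 2 Preliminaries

### 2.1 Notation and definitions

We write $y^+:=\max\{y,0\}$ and $D(x,y):=f(x)-f(y)$. We assume that $x_0$ has a neighbor, since otherwise $x_0\in\mathcal L$.

**Definition 1** The *descent* at $x$ is $\delta(x):=\max\big(\{0\}\cup\{D(x,y):y\text{ a neighbor of }x\}\big)$. The *gap* of $f$ is $\epsilon^*:=\inf\{\delta(x):x\notin\mathcal L\}$, with $\inf\emptyset=\infty$.

Thus $\mathcal L=\{x:\delta(x)=0\}$. Ties between neighbors are permitted.

Mild coercivity in the sense of [13], with neighborhoods restricted to $\mathcal X$, says that $\delta$ does not tend to zero along any sequence diverging to infinity. It implies $\epsilon^*>0$, because otherwise there would be distinct lattice points $x_k$ with $\delta(x_k)\to0$.

### 2.2 Standing assumptions

**Assumption 1** $f_*:=\inf_{\mathcal X}f>-\infty$. We write $\Delta:=f(x_0)-f_*$.

**Assumption 2** There is $\sigma>0$ such that, for all neighbors $x,y$, the error $Z:=F(x,\xi)-F(y,\xi)-D(x,y)$ satisfies $\mathbb Ee^{sZ}\le e^{s^2\sigma^2/2}$ for $|s|\le1/\sigma$.

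In [13] it is assumed that the errors have mean zero and that $\sup_x|F(x,\xi)-f(x)|$ has finite sub-exponential norm $\kappa^*$. Then $\mathbb E|Z|^i\le i!\,(2\kappa^*)^i$ for every $i$. Expanding the exponential gives Assumption 2 with $\sigma=4\kappa^*$, even for points that are not neighbors.

A *paired difference* is $F(x,\xi_i)-F(y,\xi_i)$ for a fresh index $i$, and it costs two calls. If $\bar Z$ is the error of an average of $n$ paired differences, Chernoff's bound gives

$$P\{\pm\bar Z\ge u\}\le\exp\big(-n(su-s^2\sigma^2/2)\big),\qquad0\le s\le1/\sigma. \tag{1}$$

For $0<u\le\sigma$, the choice $s=u/\sigma^2$ gives the bound $\exp(-nu^2/(2\sigma^2))$.

**Definition 2** Fix $d$ and $\sigma$. The *guaranteed exponent* of an algorithm at gap $\epsilon$ is

$$\Gamma(\epsilon):=\inf\ \liminf_{t\to\infty}\ -t^{-1}\log P\{\tau>t\},$$

where the infimum is over all instances that satisfy Assumptions 1 and 2 and have $\epsilon^*\ge\epsilon$.

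## 3 The CREDO algorithm for SO with integer variables

CREDO takes scales $\epsilon_j>0$ with $\inf_j\epsilon_j=0$, and weights $w_1\ge w_2\ge\cdots>0$ with $\sum_jw_j\le1$. A default choice is $\epsilon_j=(2d)^{-j/2}$ and $w_j=1/(j(j+1))$.

It uses two procedures, described below. Procedure CD returns a candidate solution, and Procedure SC provides an estimate $\hat\delta(x,m)$ of $\delta(x)$. Every estimate uses fresh observations.

**Algorithm 1 (CREDO).** Set $X_0=x_0$. For $k=0,1,2,\ldots$:

1. Set $W\leftarrow X_k$ and $m_{k,j}:=\lfloor(w_j2^k)^{1/2}\rfloor$.
2. For each $j$ with $m_{k,j}\ge1$, in decreasing order of $j$:
   - compute $W'\leftarrow\mathrm{CD}(\epsilon_j/4,\,m_{k,j})$;
   - if $\hat\delta(W',m_{k,j}^2)<\hat\delta(W,m_{k,j}^2)$, set $W\leftarrow W'$.
3. If $\hat\delta(X_k,2^k)\le2^{-k/4}$, set $X_{k+1}=X_k$. Otherwise set $X_{k+1}=W$.

The incumbent $\hat X_t$ is the latest iterate available after $t$ calls.

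### 3.1 Procedure SC: screening and confirming a neighbor

**Algorithm 2: $(Y,\hat D)=\mathrm{SC}(x,m)$.**

1. Let the neighbors of $x$ be the contenders.
2. For $l=0,1,\ldots$, while more than one contender remains, pair the contenders, letting an unpaired one advance. Estimate $D(x,y)$ for each paired $y$ from $m(l+1)^4$ paired differences, and keep the larger estimate's contender in each pair.
3. Return the survivor $Y$ and the average $\hat D$ of $2dm$ new paired differences for $(x,Y)$.

We define $\hat\delta(x,m):=\hat D^+$. At most $4d2^{-l}$ contenders are paired at level $l$, so the procedure makes at most

$$8dm\sum_{l\ge0}(l+1)^42^{-l}+4dm=c_0dm$$

calls, where $c_0=2404$.

### 3.2 Procedure CD: descent with credit

**Algorithm 3: $X^\circ=\mathrm{CD}(\theta,m)$.** Set $X\leftarrow x_0$, $X^\circ\leftarrow x_0$ and $C\leftarrow0$. Perform $m$ rounds of the following, and then return $X^\circ$.

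1. Compute $(Y,\hat D)\leftarrow\mathrm{SC}(X,m)$.
2. If $\hat D\le\theta$, set $C\leftarrow C+1$ and $X^\circ\leftarrow X$.
3. If $\hat D>\theta$ and $C>0$, set $C\leftarrow C-1$.
4. If $\hat D>\theta$ and $C$ was zero at the start of the round, set $X\leftarrow Y$.

The procedure makes at most $c_0dm^2$ calls. Since $\sum_jm_{k,j}^2\le2^k$, iteration $k$ of CREDO makes at most $4c_0d2^k$ calls.

## 4 Asymptotic analysis

Assumptions 1 and 2 are in force throughout this section. Call a run of $\mathrm{SC}(x,m)$ *$u$-accurate* if

$$D(x,Y)\ge\max_yD(x,y)-u\quad\text{and}\quad|\hat D-D(x,Y)|<u,$$

where the maximum is over the neighbors of $x$. Such a run has $|\hat\delta(x,m)-\delta(x)|<2u$.

**Lemma 1** *For $0<u\le\sigma$, a run of $\mathrm{SC}(x,m)$ fails to be $u$-accurate with probability at most $5\exp(-mu^2/(72\sigma^2))$.*

*Proof* Let $\beta=mu^2/(72\sigma^2)$ and $u_l=u/(6(l+1)^{3/2})$, so that $\sum_l2u_l<u$. Consider a best contender remaining at level $l$. The winner of its pair is within $2u_l$ of it, unless it is underestimated by $u_l$ or its opponent is overestimated by $u_l$. By (1), this exception has conditional probability at most $2e^{-(l+1)\beta}$.

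The first requirement of accuracy therefore fails with probability at most $\min\{1,2e^{-\beta}/(1-e^{-\beta})\}\le3e^{-\beta}$. By (1) again, the second fails with probability at most $2e^{-\beta}$. □

The next lemma is the key to the rate. Procedure CD can be misled only by errors in a constant fraction of its rounds, or by errors of comparable total size.

**Lemma 2** *Let $0<\epsilon\le\min\{\epsilon^*,\sigma\}$ and $\epsilon/(4\sqrt{2d})\le\theta\le\epsilon/4$. If $m\ge\max\{8\Delta/\epsilon,\,2^{13}\sigma^2/\epsilon^2\}$, then*

$$P\{\mathrm{CD}(\theta,m)\notin\mathcal L\}\le\exp\big(-m^2\epsilon^2/(2^{11}\sigma^2)\big).$$

*Proof* Let $\lambda=m\epsilon^2/(2^{10}\sigma^2)\ge8$, and define the potential

$$\Phi:=\frac{2(f(X)-f_*)}{\epsilon}+\begin{cases}-C,&X\in\mathcal L,\\ +C,&X\notin\mathcal L.\end{cases}$$

Consider one round, conditionally on the past, and let $I$ be the increment of $\Phi$. Put $r=f(Y)-f(X)$. A move occurs only at zero credit and gives $I=2r/\epsilon$. Every other round has $I=\pm1$.

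Call the round *clean* if either $X\in\mathcal L$ and $\hat D\le\theta$, or $X\notin\mathcal L$, $r\le-\epsilon/2$ and $\hat D>\theta$. A clean round has $I\le-1$. We bound the probability that the round is not clean.

- If $X\in\mathcal L$, then $D(X,Y)\le0$. By (1), the probability is at most $\exp(-dm\theta^2/\sigma^2)\le\exp(-m\epsilon^2/(32\sigma^2))\le e^{-2\lambda}$.
- If $X\notin\mathcal L$, then $\delta(X)\ge\epsilon$, and a $(3\epsilon/8)$-accurate run makes the round clean. By Lemma 1, the probability is at most $5e^{-2\lambda}$.

Finally, $I>1$ requires a move with $r>\epsilon/2$. Given such a $Y$, apply (1) with $s=\epsilon/(2\sigma^2)$ to get

$$P\{\hat D>\theta\mid Y\}\le\exp\big(-m\epsilon r/(2\sigma^2)\big)=e^{-512\lambda r/\epsilon}.$$

These moves contribute at most $\sup_{r>\epsilon/2}e^{-510\lambda r/\epsilon}\le e^{-\lambda}$ to $\mathbb Ee^{\lambda I}$. Altogether,

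$$\mathbb Ee^{\lambda I}\le e^{-\lambda}+5e^{-2\lambda}e^{\lambda}+e^{-\lambda}=7e^{-\lambda}\le e^{-3\lambda/4}.$$

Initially $\Phi=2\Delta/\epsilon\le m/4$. By Markov's inequality, the final potential is nonnegative with probability at most $e^{\lambda m/4}e^{-3\lambda m/4}=e^{-\lambda m/2}$. If it is negative, then $X\in\mathcal L$ and $C>0$, and so $X^\circ=X\in\mathcal L$. □

We first record that the conclusion of [13, Theorem 1(2)], which requires no gap, also holds for CREDO.

**Theorem 1** *With probability one, $\delta(X_k)\to0$.*

*Proof* Fix $j$ with $\epsilon_j\le\sigma$, and put $\theta=\epsilon_j/4$ and $u=\theta/(4j)$. In iteration $k$, consider the runs of SC inside the descent with index $j$, in the comparisons with indices $j,\ldots,1$, and in Step 3. There are $m_{k,j}+2j+1$ of them, each with parameter at least $m_{k,j}$. By Lemma 1 and the Borel–Cantelli lemma, almost surely all of them are $u$-accurate for all large $k$.

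Each move of this descent then lowers $f$ by at least $\theta/2$. Once $m_{k,j}>2\Delta/\theta$, not all rounds can be moves, so some round has $\hat D\le\theta$. Hence the returned point has descent at most $\theta+2u$.

Each of the $j$ comparisons keeps a point whose descent is within $4u$ of the smaller of the two. Therefore $\delta(X_{k+1})\le\max\{3\theta,\,2^{-k/4}+2u\}$ for large $k$. Since $\inf_j\epsilon_j=0$, the claim follows. □

**Theorem 2** *(Absorption is exponentially fast in oracle calls.) Let $0<\epsilon\le\min\{\epsilon^*,\sigma\}$, and let $j$ satisfy $\epsilon_j\le\epsilon\le\sqrt{2d}\,\epsilon_j$. Put*

$$m_*=\max\Big\{\frac{8\Delta}{\epsilon},\frac{2^{13}\sigma^2}{\epsilon^2},\frac4{\epsilon^2}\Big\},\qquad t_0=\frac{64c_0\,d\,m_*^2}{w_j},\qquad c=\frac1{2^{17}c_0}.$$

1. *For every integer $t\ge t_0$,* $\;P\{\tau>t\}\le32j\exp\big(-c\,w_j\epsilon^2t/(d\sigma^2)\big)$.
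2. *For an absolute constant $C'$,* $\;\mathbb E\tau\le C'd\,(m_*^2+m_*\log j)/w_j$.
3. *With probability one, $X_k$ equals a single element of $\mathcal L$ for all large $k$.*

*Proof (Part 1)* Suppose $w_j2^k\ge4m_*^2$. Then $m_{k,j}\ge\frac12(w_j2^k)^{1/2}\ge m_*$ and $2^{-k/4}\le\epsilon/2$.

Consider the event that the descent with index $j$ returns a point of $\mathcal L$, and that the $2j+1$ runs of SC in the comparisons $j,\ldots,1$ and in Step 3 are $(\epsilon/4)$-accurate. These runs give $\hat\delta<\epsilon/2$ on $\mathcal L$ and $\hat\delta>\epsilon/2$ off $\mathcal L$. So $W\in\mathcal L$ after comparison $j$ and after every later comparison, and Step 3 does not retain a point outside $\mathcal L$. Thus $X_{k+1}\in\mathcal L$.

Each of these runs has parameter at least $m_{k,j}^2$. Lemmas 1 and 2 give

$$P\{X_{k+1}\notin\mathcal L\}\le16j\,e^{-a_k},\qquad a_k:=\frac{w_j2^k\epsilon^2}{2^{13}\sigma^2}\ge1. \tag{2}$$

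Given $t\ge t_0$, let $k$ be the largest integer with $8c_0d2^k\le t$. Iterations $0,\ldots,k$ finish within $t$ calls. Also $2^k>t/(16c_0d)\ge4m_*^2/w_j$, so (2) applies to iteration $k$ and all later ones. Hence

$$P\{\tau>t\}\le\sum_{i\ge0}16j\,e^{-2^ia_k}\le32j\,e^{-a_k},$$

and $a_k\ge c\,w_j\epsilon^2t/(d\sigma^2)$.

*(Part 2)* Summing the minimum of 1 and the bound in Part 1 over $t$ gives

$$\mathbb E\tau\le t_0+2+(1+\log(32j))\frac{d\sigma^2}{c\,w_j\epsilon^2}.$$

Now use $\sigma^2/\epsilon^2\le m_*$.

*(Part 3)* If $X_k\in\mathcal L$, Step 3 replaces it only when its run of SC is not $(2^{-k/4}/2)$-accurate. For large $k$, Lemma 1 bounds the conditional probability of this by $5\exp(-2^{k/2}/(288\sigma^2))$, which is summable. Combine the Borel–Cantelli lemma with $\tau<\infty$. □

With the default scales and $\epsilon\le1$, we may take $j=\max\{1,\lceil2\log(1/\epsilon)/\log(2d)\rceil\}$. This index does not increase with $d$. Part 2 is therefore at most linear in $d$ for fixed $\Delta$, $\epsilon$ and $\sigma$.

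## 5 Limits on the absorption exponent

The next theorem shows that the need to share effort among scales is not an artifact of CREDO.

**Theorem 3** *Let $d\ge3$, and let $\epsilon_1,\epsilon_2,\ldots$ be positive numbers with $\epsilon_{j+1}\le\epsilon_j/\sqrt{2d}$. Every algorithm, possibly randomized, satisfies*

$$\sum_j\frac{\Gamma(\epsilon_j)}{\epsilon_j^2}\le\frac{C_1}{d\sigma^2},\qquad C_1=2\cdot10^6. \tag{3}$$

*This remains true if Definition 2 is restricted to finite feasible sets with independent Laplace errors, and the algorithm is told the feasible set and the error distribution. For $d\ge4$, the errors may instead be taken to be independent and normal.*

**Corollary 1** *Let $d\ge3$, $\epsilon_j=\sigma(2d)^{-j/2}$, and $w_j>0$. Let $c^*$ be the supremum of the numbers $c'\ge0$ for which some algorithm has*

$$\Gamma(\epsilon)\ge c'\,\frac{w_j\epsilon^2}{d\sigma^2}\qquad\text{for all }j\ge1\text{ and all }\epsilon\in[\epsilon_j,\epsilon_{j-1}].$$

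*Then $c\big/\sum_jw_j\le c^*\le C_1\big/\sum_jw_j$, where $1/\infty=0$.*

*Proof* The upper bound is (3). For the lower bound when $\sum_jw_j<\infty$, normalize the weights, list the pairs $(\epsilon_j,w_j)$ in order of nonincreasing weight, and apply Theorem 2. □

Taking $w_j=j^{-a}$ gives the last assertion of the abstract.

The idea behind Theorem 3 is to run the algorithm against an artificial oracle, under which any heavily sampled point gradually acquires a better neighbor. The change is slow enough that the observations resemble those of a fixed function. That function has some small nonzero slopes, which must be repaired to obtain a given gap. Each slope is costly to repair for only a bounded number of the scales $\epsilon_j$, and this produces the sum in (3).

Throughout, $p=1$ in the Laplace case, $p=2$ in the normal case, and $q=p+2\le d$.

### 5.1 A random sequence of objectives

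**Lemma 3** *Let $K\ge1$ and $\ell_0\ge0$ be integers, and put $A=8\cdot16^{\ell_0}$. There are a finite set $T\subset\mathbb Z^q$, random points $z_0,\ldots,z_K\in T$, and functions $g_i:T\to\mathbb Z$ determined by $\mathcal G_i:=\sigma(z_0,\ldots,z_i)$, with the following properties. Write $G=g_K$ and $R_i=g_i-G$.*

1. *Every $v\ne z_K$ has a neighbor $v'\in T$ with $G(v')=G(v)-1$. Also, $P\{z_K=v\mid\mathcal G_{K-1}\}\le1/4$ for every $v$.*
2. *We have $g_0\ge g_1\ge\cdots\ge g_K$. If $g_i(v)-g_{i+1}(v)\le A$, then $g_{i+1}(v)=G(v)$.*
3. *For all $i$ and $v$,* $\;\mathbb E[R_i(v)^p\,\mathbb I\{R_i(v)>A\}\mid\mathcal G_i]\le2^{15-\ell_0}$.

*Proof* We first embed a rapidly branching tree in $\mathbb Z^q$. Call the first coordinate the height and the others the position. Let $U_\ell=2^\ell\{0,\ldots,8^\ell-1\}\subset[0,16^\ell)$.

In the plane of the height and one position coordinate, attach a comb to each $u\in U_\ell$. The comb starts at height 0 and position $u$, rises to height $16^\ell-u$, and runs horizontally to position $16u+7\cdot2^{\ell+1}$. From the positions $16u+i2^{\ell+1}$, $0\le i\le7$, eight teeth rise to height $16^\ell+1$. The tips of all the combs form $U_{\ell+1}$, and each path from a foot to a tip has length at most $17\cdot16^\ell$.

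The combs at $u<u'$ are disjoint. Up to height $16^\ell-u'$, the first occupies only position $u$, while the second occupies positions at least $u'$. Above that height, the first occupies positions below $16u'$, while the second occupies positions at least $16u'$.

Stacking $q-1$ such layers, one for each position coordinate, joins $U_\ell^{q-1}$ to $U_{\ell+1}^{q-1}$ by disjoint trees with $8^{q-1}$ leaves each. Stacking these for $\ell=0,\ldots,L-1$ gives a tree $B_L$ rooted at the origin, with positions in $[0,16^L)^{q-1}$. Its *generation* $\ell$ consists of the $8^{(q-1)\ell}$ vertices corresponding to $U_\ell^{q-1}$. These vertices have equally many leaves above them. Their tree distance from the root is at least $\ell$ and at most $3\cdot17\cdot16^\ell/15<4\cdot16^\ell$.

Put $L_i=4^{K-i}A$. Start with $B_{L_1}$, and for $i=1,\ldots,K-1$ attach a translate of $B_{L_{i+1}}$ at every leaf of every copy of $B_{L_i}$. Since $16^{L_{i+1}}=2^{L_i}$, everything above such a leaf at position $u$ has its position in $u+[0,2^{L_i})^{q-1}$. The attached copies are therefore disjoint, and the result is a tree. Let $T$ be its vertex set, and write $\operatorname{dist}$ and $[v,v']$ for distances and paths in the tree.

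Let $z_0$ be the root. Let $z_{i+1}$ be a uniformly random leaf of the copy rooted at $z_i$, and define

$$g_i(v)=\operatorname{dist}(v,z_i)-\operatorname{dist}(z_0,z_i).$$

Property 1 is immediate. For $i<i'$,

$$g_i(v)-g_{i'}(v)=2\times\text{length of }\big([z_i,v]\cap[z_i,z_{i'}]\big). \tag{4}$$

This gives monotonicity. If $g_i(v)-g_{i+1}(v)\le A$, the overlap in (4) ends before $z_{i+1}$, because $\operatorname{dist}(z_i,z_{i+1})\ge A$. The overlap is then the same for every $i'>i$, which proves Property 2.

For Property 3, let $i<K$ and suppose $R_i(v)\ge8\cdot16^\ell$. This is impossible for $\ell>L_{i+1}$, since $\operatorname{dist}(z_i,z_K)<8\cdot16^{L_{i+1}}$. For $\ell\le L_{i+1}$, (4) shows that the generation-$\ell$ vertex of $[z_i,z_{i+1}]$ lies on $[z_i,v]$. The latter path contains at most one such vertex. Hence

$$P\{R_i(v)\ge8\cdot16^\ell\mid\mathcal G_i\}\le8^{-(p+1)\ell}.$$

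The expectation in Property 3 is therefore at most

$$\sum_{\ell\ge\ell_0}(8\cdot16^{\ell+1})^p\,8^{-(p+1)\ell}=128^p\sum_{\ell\ge\ell_0}2^{(p-3)\ell}\le2^{15-\ell_0}.\qquad\square$$

From now on, neighbors in $T$ are lattice neighbors, whether or not they are joined in the tree. Each vertex has at most eight.

### 5.2 Rounding to a prescribed gap

Let $h+1=2^\rho$ be the largest power of two not exceeding $d-q+1$, so that $h+1\ge d/8$. Put $H=\{0,1\}^h$, and regard $\mathcal X=T\times H$ as a subset of $\mathbb Z^d$ by appending zeros. We call $\{v\}\times H$ the *fiber* over $v$.

Label the coordinates of $H$ by the nonzero elements of $\mathbb F_2^\rho$, and color $u\in H$ by the sum of the labels of its nonzero coordinates. This is the Hamming coloring: a point of $H$ and its $h$ neighbors carry each of the $h+1$ colors exactly once.

**Lemma 4** *Let the $\epsilon_j$ be as in Theorem 3, with $\epsilon_1\le1/80$. Let $\nu:T\to\mathbb R$ be such that no two neighbors both have non-integer values. Let $x_s=(v_s,u_s)\in\mathcal X$ for $s=1,\ldots,t$. Then there are functions $f_j$ on $\mathcal X$, with gap at least $\epsilon_j$, such that $|f_j(v,u)-\nu(v)|<1/2$ everywhere and*

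$$\sum_j\epsilon_j^{-2}\sum_{s=1}^t\big(f_j(x_s)-\nu(v_s)\big)^2\le2\cdot10^5\,\frac td. \tag{5}$$

*Each value $f_j(v,u)$ equals $\nu(v)$ or its nearest integer, minus $2i\epsilon_j$ for some $i\in\{0,\ldots,17\}$.*

*Proof* Let $r(v)$ be the distance from $\nu(v)$ to $\mathbb Z$, and fix $j$. Obtain $\nu_j$ from $\nu$ by rounding to the nearest integer wherever $r(v)<\epsilon_j/\sqrt{2d}$. Call $v$ *critical* if $\epsilon_j/\sqrt{2d}\le r(v)<\epsilon_j$. Let $P_j$ consist of the critical vertices and their neighbors.

Start from $f_j(v,u)=\nu_j(v)$ and process the vertices $v\in P_j$ one at a time. In the fiber over $v$, choose the color class that contains the fewest of the $x_s$, counted with multiplicity. Lower this class by $2i\epsilon_j$, with $i\in\{1,\ldots,17\}$ chosen so that the new value is at least $\epsilon_j$ away from every value currently taken on a neighboring fiber. There are at most 16 such values, and each excludes at most one $i$, so the choice is possible. The stated form of the values follows, and $|f_j-\nu|\le35\epsilon_j<1/2$.

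We next check the gap. Every edge of $\mathcal X$ with a lowered endpoint has a difference of at least $\epsilon_j$ in absolute value. Every other edge inside a fiber has difference zero. So if $(v,u)$ has a neighbor that is better by less than $\epsilon_j$, that neighbor has the form $(v'',u)$, neither point is lowered, and

$$0<\nu_j(v)-\nu_j(v'')<\epsilon_j.$$

Exactly one of these two values is an integer, and the vertex carrying the other is critical. Hence $v\in P_j$. Since $(v,u)$ is not lowered, it has a lowered neighbor in its own fiber, which is better by at least $2\epsilon_j$. The gap is therefore at least $\epsilon_j$.

It remains to prove (5). For each $v$, the rounding errors satisfy

$$\sum_j\frac{r(v)^2}{\epsilon_j^2}\,\mathbb I\Big\{r(v)<\frac{\epsilon_j}{\sqrt{2d}}\Big\}\le\sum_{i\ge1}(2d)^{-i}\le\frac1d.$$

A vertex is critical for at most one $j$, so it belongs to at most nine of the sets $P_j$. Each time, at most a fraction $8/d$ of the $x_s$ in its fiber are lowered, and by at most $34\epsilon_j$. The left side of (5) is thus at most $(2+2\cdot9\cdot8\cdot34^2)\,t/d<2\cdot10^5\,t/d$. □

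### 5.3 Proof of Theorem 3

Suppose that (3) fails. Then there are $J<\infty$ and real numbers $\gamma_j<\Gamma(\epsilon_j)$ with

$$\sum_{j\le J}\gamma_j/\epsilon_j^2>C_1/(d\sigma^2). \tag{6}$$

The statement is unchanged if the observations, $\sigma$ and the $\epsilon_j$ are all multiplied by one constant. We may therefore assume $\epsilon_1\le1/80$.

Let $b=\sigma/3$. Let $\varphi$ be the centered Laplace density with scale $b$ if $p=1$, and the centered normal density with standard deviation $b$ if $p=2$. We use $F(x,\xi)=f(x)+\xi(x)$, where the $\xi(x)$ are independent with density $\varphi$.

Assumption 2 holds. This is immediate in the normal case. In the Laplace case, $(1-b^2s^2)^{-2}\le e^{4b^2s^2}\le e^{s^2\sigma^2/2}$ for $|s|\le1/\sigma$. Repeating a pair $(x,i)$ gives no information, so we may assume that every call has a fresh independent error.

Choose $\eta>0$ so small that

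$$\frac{2\cdot10^5}{db^2}+\eta\,(4b^{-p}+1)\sum_{j\le J}\epsilon_j^{-2}\le\frac{C_1}{d\sigma^2}. \tag{7}$$

Then choose $\ell_0$, which determines $A$, and finally a positive integer $n$, so that

$$4\cdot2^{15-\ell_0}+11A^p2^{-n}+9/n\le\eta. \tag{8}$$

Apply Lemma 3 with $K=2^{(2A+3)n}$, let $\mathcal X=T\times H$, and fix any $x_0\in\mathcal X$. None of these choices depends on $t$. Let $t=Ks_0$ for a positive integer $s_0$, and divide the calls into consecutive *episodes* $i=0,\ldots,K-1$ of $s_0$ calls each.

*Step 1: the artificial oracle.* Define

$$a_i(v)=\sum_{l<i}\big(g_l(v)-g_{l+1}(v)\big)\,\mathbb I\{g_l(v)-g_{l+1}(v)\le A\}.$$

By Lemma 3(2), at most one term is nonzero, so $a_i(v)\in\{0,\ldots,A\}$.

Call $v$ even or odd according to the sum of its coordinates. Put $o_v=n$ for even $v$ and $o_v=(A+2)n$ for odd $v$, and define

$$\phi_v(N)=n^{-1}\big(\lfloor\log_2(N/s_0)\rfloor-o_v\big)^+,\qquad\phi_v(0)=0.$$

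Let $x_s=(v_s,u_s)$ be the point queried by call $s$. Let $N_s(v)$ count the calls $1,\ldots,s$ made in the fiber over $v$, and put $N(v)=N_t(v)$. If call $s$ is in episode $i$, the artificial oracle returns $O_s$, equal to a fresh error plus

$$\mu_s=g_i(v_s)+\big(a_i(v_s)-\phi_{v_s}(N_s(v_s))\big)^+.$$

Let $Q$ be the joint law of the observations, the algorithm's randomization, and the independently drawn path $(z_i)$. Define

$$\bar\mu(v)=G(v)+\big(a_K(v)-\phi_v(N(v))\big)^+.$$

*Step 2: the means $\mu_s$ are close to $\bar\mu$.* We bound $\sum_s|\mu_s-\bar\mu(v_s)|^p$. Classify a call in episode $i$, made over $v$, by the value of $R_i(v)$.

(i) Suppose $R_i(v)>A$. Then $|\mu_s-\bar\mu(v)|\le R_i(v)+A\le2R_i(v)$. The queried vertex depends on the random path only through $\mathcal G_i$. By Lemma 3(3), these calls contribute at most $4\cdot2^{15-\ell_0}t$ in expectation.

(ii) Suppose $0<R_i(v)\le A$. By Lemma 3(2), this happens in at most one episode for each $v$, and then $a_i(v)=0$ and $a_K(v)=R_i(v)$. Thus $\mu_s=G(v)+a_K(v)$, which equals $\bar\mu(v)$ if $N(v)\le2^ns_0$. Otherwise there are at most $s_0<2^{-n}N(v)$ such calls over $v$, each with discrepancy at most $A$. These calls contribute at most $A^p2^{-n}t$.

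(iii) Suppose $R_i(v)=0$. Then $g_i(v)=G(v)$ and $a_i(v)=a_K(v)$. The discrepancy is at most

$$\phi_v(N(v))-\phi_v(N_s(v))\le n^{-1}\big(1+\log_2(N(v)/N_s(v))\big).$$

For every $N\geq 1$ we have $\sum_{l\le N}(1+\log_2(N/l))^2\le N\int_0^1(1-\log_2y)^2\,dy<9N$. These calls therefore contribute at most $9t/n$.

*Step 3: making the incumbent wrong.* The definition of $\phi_v$ has two consequences.

First, if $\bar\mu(v)\ne G(v)$, then $\phi_v(N(v))<A$, and hence $N(v)<2^{(2A+2)n}s_0=2^{-n}t$.

Second, if $\bar\mu(v)\notin\mathbb Z$, then $0<\phi_v(N(v))<A$. This forces $N(v)<2^{(A+1)n}s_0$ for even $v$, and $N(v)\ge2^{(A+2)n}s_0$ for odd $v$. So when two neighbors both have non-integer values, the even one has at most $2^{-n}$ times the count of the odd one.

Write $\hat X_t=(\hat v,\hat u)$. Obtain $\nu$ from $\bar\mu$ by resetting the value to $G$ at the following vertices:

- the even member of every pair of neighbors that both have non-integer values;
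- if $\hat v\ne z_K$, the vertex $\hat v$ and its neighbor $\hat v'$ from Lemma 3(1).

Values change by at most $A$, on vertices whose counts total at most $(8+2)2^{-n}t$. Together with Step 2 and (8), this gives

$$\mathbb E_QS\le2\eta t,\qquad S:=\sum_s|\mu_s-\nu(v_s)|^p.$$

The incumbent depends on the random path only through $\mathcal G_{K-1}$, so $Q\{\hat v=z_K\}\le1/4$. By Markov's inequality, the event $\mathcal E=\{S\le4\eta t,\ \hat v\ne z_K\}$ has $Q(\mathcal E)\ge1/4$.

Apply Lemma 4 to $\nu$ and the queried points to obtain $f_1,\ldots,f_J$. On $\mathcal E$,

$$f_j(\hat v,\hat u)>G(\hat v)-\tfrac12>f_j(\hat v',\hat u),$$

so $\hat X_t$ is not a local minimum of any $f_j$.

The values of $\nu$ lie in a bounded subset of $n^{-1}\mathbb Z$ that does not depend on $t$. By the last assertion of Lemma 4, $f_j$ belongs to a fixed finite family $\mathcal H_j$ of functions with gap at least $\epsilon_j$. Let $M=\sum_{j\le J}|\mathcal H_j|$.

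*Step 4: change of measure.* For a fixed $f\in\bigcup_j\mathcal H_j$, let $P_f$ be the law under the true oracle for $f$, with the path $(z_i)$ included as an independent dummy variable. Then

$$\Lambda(f):=\log\frac{dQ}{dP_f}=\sum_{s=1}^t\log\frac{\varphi(O_s-\mu_s)}{\varphi(O_s-f(x_s))}.$$

Under $Q$, given the path and the past, term $s$ has mean $\kappa(\mu_s-f(x_s))$. Here $\kappa(y)=e^{-|y|/b}+|y|/b-1$ in the Laplace case, and $\kappa(y)=y^2/(2b^2)$ in the normal case. The conditional variance is at most $(\mu_s-f(x_s))^2/b^2$, which is bounded independently of $t$.

By Chebyshev's inequality for martingales and a union bound, for all large $t$ there is an event of $Q$-probability at least $7/8$ on which

$$\Lambda(f)\le\sum_s\kappa(\mu_s-f(x_s))+\eta t\qquad\text{for all }f\in\textstyle\bigcup_j\mathcal H_j. \tag{9}$$

In both cases $\kappa(y_1+y_2)\le|y_1/b|^p+(y_2/b)^2$. In the Laplace case this holds because $\kappa$ is $(1/b)$-Lipschitz and $\kappa(y)\le y^2/(2b^2)$.

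Take $y_1=\mu_s-\nu(v_s)$ and $y_2=\nu(v_s)-f_j(x_s)$. On the intersection of $\mathcal E$ with the event (9), inequalities (5) and (7) give

$$\sum_{j\le J}\Lambda(f_j)/\epsilon_j^2\le C_1t/(d\sigma^2).$$

By (6), some $j$ then has $\Lambda(f_j)\le\gamma_jt$. This intersection has $Q$-probability at least $1/8$. By the pigeonhole principle, there are a fixed $j$ and a fixed $f\in\mathcal H_j$ such that, for infinitely many $t$,

$$Q\{\hat X_t\text{ is not a local minimum of }f,\ \Lambda(f)\le\gamma_jt\}\ge\frac1{8M}.$$

For these $t$, changing measure gives $P_f\{\tau>t\}\ge e^{-\gamma_jt}/(8M)$. Thus $\Gamma(\epsilon_j)\le\gamma_j$, which contradicts the choice of $\gamma_j$. □

The proof treats each horizon separately and uses only the event $\{\hat X_t\notin\mathcal L\}$. It therefore also applies to the error probability of procedures that know their budget in advance.

## A One dimension

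With independent errors, some restriction on $d$ is needed in Theorem 3. In one dimension, classical bracketing avoids the loss entirely.

**Proposition 1** *Let $d=1$. Suppose that Assumption 1 holds and that Assumption 2 holds for all pairs $x,y\in\mathcal X$. There are an absolute constant $c''>0$ and an algorithm, using neither $\epsilon^*$ nor $\sigma$, such that*

$$\liminf_{t\to\infty}-t^{-1}\log P\{\tau>t\}\ge c''\epsilon^2/\sigma^2\qquad\text{whenever }0<\epsilon\le\min\{\epsilon^*,\sigma\}.$$

*Proof* Put $f=+\infty$ off $\mathcal X$. For feasible $x$, define

$$S_l(x)=2^{-l}\max\{0,\ f(x)-f(x-2^l),\ f(x)-f(x+2^l)\}.$$

Then $S_0=\delta$ and $S_k(x_0)\le2^{-k}\Delta$.

We claim that some feasible $x'\in\{x,x\pm2^l\}$ has $S_l(x')\le\beta:=S_{l+1}(x)$. If $x'=x$ fails, then by symmetry we may assume that $x'=x+2^l$ has $f(x')<f(x)-2^l\beta$. It follows that $f(x')<f(x)$ and $f(x')-f(x+2^{l+1})<2^l\beta$, which proves the claim.

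Iteration $k$ starts at $x=x_0$ and treats $l=k-1,\ldots,0$ in turn. At level $l$, it estimates the at most four differences needed for these three values of $S_l$, each from $\lceil2^k(l+1)^{-2}\rceil$ paired differences. It then moves to the feasible $x'$ with the smallest estimated $S_l$. The point reached after level 0 is the next iterate. The iteration costs $O(2^k)$ calls.

Suppose that every error at level $l$ is smaller than $e_l=2^l\epsilon/(8(l+1)^2)$. By the claim, the final point has descent at most

$$2^{-k}\Delta+\sum_{l\ge0}\frac{\epsilon}{4(l+1)^2}.$$

For large $k$ this is less than $\epsilon$, so the point lies in $\mathcal L$.

Since $e_l\ge\epsilon/18$, inequality (1) with $s=\epsilon/(18\sigma^2)$ bounds the probability of each exception by

$$2\exp\Big(-\frac{2^k\epsilon^2}{288\sigma^2}\cdot\frac{2^l}{(l+1)^4}\Big).$$

The last factor is bounded below by a positive absolute constant. A union bound over the at most $4k$ estimates, followed by the summation over iterations used in Theorem 2, completes the proof. □
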